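# On the Non-Computable Cost of Faithfully Removing Coupling Constraints in Linear Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalty methods remove the coupling constraints of a linear bilevel problem at the price of enlarging its feasible set. We study reformulations without coupling constraints whose feasible set is mapped affinely onto the original one, which we assume to be nonempty and bounded. Such a reformulation is *locally faithful* for an objective function if every point can descend to a point representing a local minimizer of the original problem. It is *globally faithful* if it retains the number of connected components of the optimal set.

For one linear objective, a connected feasible set, and a fixed number of variables, both properties can be achieved at polynomial size. For two linear objectives and five variables, we prove that it is undecidable whether either property can be achieved, and that no computable function bounds the size needed when it can. With fourteen variables, the size bound fails even for problems that have a one-to-one reformulation.

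Local faithfulness for all linear objectives is achievable if and only if the feasible set is connected with finite fundamental group, and global faithfulness if and only if it is simply connected. For at most four variables, these two conditions can be tested in polynomial time, and polynomial size suffices when they hold.

**Keywords.** Bilevel optimization, Coupling constraints, Extended formulations, Undecidability

## 1. Introduction

Much of the theory of bilevel optimization is developed for problems whose upper-level constraints do not involve the follower's variables. We ask how much is lost by this restriction. We consider optimistic linear bilevel problems

$$
\min_{x\in X,\,y}\ g(x,y)\quad\text{s.t.}\quad Ax+By\ge a,\quad y\in S(x), \tag{1}
$$

in which $g$ is linear, $X$ is a polyhedron, and

$$
S(x)=\operatorname*{arg\,min}_y\,\{f^\top y : Cx+Dy\ge b\}. \tag{2}
$$

The inequalities $Ax+By\ge a$ are the coupling constraints. We write $F$ for the feasible set of (1). Throughout, the data are rational and $F$ is nonempty and bounded.

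### 1.1. Geometry of the Feasible Set

Without coupling constraints, the feasible set is connected (Benson 1989). With them, every finite union of polyhedra can be represented (Basu et al. 2021).

Connectedness turns out to be only the first obstruction to removing coupling constraints. Let $X=[-1,1]^2$, let the follower minimize $y$ subject to $y\ge\pm x_1$ and $y\ge \pm x_2$, and impose the coupling constraint $y\ge 1/2$. Then $F$ is an annulus. A problem without coupling constraints can cover it by a strip, but the strip has ends. For a suitable objective, a descent method gets stuck at an end although it could continue in $F$. We will see that no other reformulation repairs this.

### 1.2. Complexity

Henke et al. (2025a) move the coupling constraints into an exact penalty term and thereby preserve the optimal solutions. The penalty parameter can be computed in polynomial time (Lefebvre and Schmidt 2024), and there is a pessimistic counterpart (Henke et al. 2025b). Sugishita and Carvalho (2025) point out that the penalized problem has to be assumed bounded. On the negative side, Sugishita and Carvalho (2026) show that no polynomial-time removal preserves feasibility unless P = NP.

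These results are either polynomial reductions or separations that rest on a complexity assumption. The decision version of (1) belongs to NP (Buchheim 2023), so one might expect exponential size to suffice for any reasonable reformulation.

### 1.3. Research Question

Henke et al. (2025a) ask whether coupling constraints add modeling power. Their penalized problem has feasible points that are infeasible for (1). We study reformulations that have no such points and can therefore be reused when the objective changes.

**Definition 1.1.** A *model* of $F$ consists of the feasible set $G$ of an optimistic linear bilevel problem without coupling constraints and an affine map $\Phi$ with $\Phi(G)=F$. For a linear objective $g$, the model is

- *locally faithful* if from every point of $G$ there is a path in $G$ along which $g\circ\Phi$ does not increase and whose endpoint is mapped to a local minimizer of $g$ on $F$;
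- *globally faithful* if the sets of global minimizers of $g\circ\Phi$ on $G$ and of $g$ on $F$ have the same number of connected components.

The model is *one-to-one* if $\Phi$ is injective on $G$.

Local faithfulness is a weak requirement. By Lemma 2.1, it holds whenever local minimizers are mapped to local minimizers. The latter property is studied for KKT reformulations by Dempe and Dutta (2012) and for smooth parametrizations by Levin et al. (2025). In a one-to-one model, $\Phi\colon G\to F$ is a homeomorphism, so all these properties hold for all objectives.

Our main result is the following.

1. For two objectives and five variables, no computable function bounds the size of a smallest faithful model, and the existence of such a model is undecidable. With fourteen variables, the size bound fails even among problems with a one-to-one model (Theorem 5.2 and Corollary 5.3).

The remaining results explain this phenomenon. They also show that neither "two" nor "five" can be lowered in Theorem 5.2.

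2. For one objective, connected $F$, and a fixed number of variables, there is a faithful model of polynomial size (Theorem 3.4).
3. For all objectives at once, existence is determined by connectedness and the fundamental group of $F$. A combinatorial invariant determines the least size of a locally faithful model up to one exponential (Theorem 4.2).
4. For all objectives and at most four variables, existence is decidable in polynomial time and polynomial size suffices (Theorem 4.3).

The lower bounds are unconditional. They count only lower-level inequalities and allow real data and any number of variables and upper-level constraints. The models that we construct are rational, and "polynomial size" refers to their total encoding length.

Several ideas come from topology. Smale (1957) and Walsh (1975, 1976) relate open maps, and maps with connected fibers, to the fundamental group. The existence statements in Theorem 4.2 are polyhedral counterparts of their results. Our invariant is modeled on the coset enumeration of Todd and Coxeter (1936). Deriving non-computable geometric bounds from Novikov's undecidability theorem (see Volodin et al. 1974) is a method used, for example, by Nabutovsky (1996). For piecewise linear (PL) topology, we refer to Rourke and Sanderson (1972).

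## 2. Unfolding the Feasible Set

In this section, we extract a finite combinatorial object from a model. It records which face of $F$ each linear piece of the model is mapped to, and it certifies that the model lifts to the universal cover of $F$.

By complementary slackness, $F$ is a union of faces of the polyhedron defined by all upper- and lower-level constraints. Hence $P=\operatorname{conv}F$ is a rational polytope and $F$ is a union of faces of $P$. The *faces* of $F$, including its vertices and edges, are the nonempty faces of $P$ contained in $F$.

For an objective $g$ on a set $Z$, we write $Z_\alpha=\{z\in Z: g(z)\le\alpha\}$. A point $z$ is *terminal* if it minimizes $g$ over its own component of $Z_{g(z)}$.

**Lemma 2.1.** *Let $g$ be affine and bounded below on a finite union $Z$ of polyhedra. Terminal points are local minimizers, and from every point a nonincreasing path leads to a terminal point.*

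*Proof.* The polyhedra containing $z$ cover a neighborhood of $z$ in $Z$ and are convex. This gives the first claim.

Suppose that $z$ is not terminal, and put $\alpha=g(z)$. Among the convex pieces of $Z_\alpha$, take a shortest chain of consecutively intersecting ones that leads from $z$ to a piece containing a better point. On all but the last piece, $g$ equals $\alpha$. Walk through them and then straight to a minimizer of the last piece. The new value is smaller than $\alpha$ and is the minimum of $g$ on one of finitely many polyhedra. Repeating this step therefore ends at a terminal point. ∎

**Definition 2.2.** An *unfolding* of length $N$ consists of faces $E_1,\dots,E_N$ that cover $F$, with repetitions allowed, and a tree on $\{1,\dots,N\}$ in which adjacent indices have intersecting faces. Its *link relation* $\sim$ is the smallest reflexive and symmetric relation that contains the tree edges and satisfies

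$$
i\sim j,\quad j\sim k,\quad E_i\cap E_j\cap E_k\neq\emptyset\quad\Longrightarrow\quad i\sim k. \tag{3}
$$

In particular, $\sim$ is transitive on any set of indices whose faces have a common point.

A *track* is an arc $R\subseteq F$, oriented from a vertex $v$ to a vertex $w$, with two properties:

- $R$ is the set of minimizers over $F$ of a rational linear function $h_R$;
- some rational linear function is strictly decreasing along $R$.

Adding a large multiple of $h_R$ to the latter function gives an objective $g_R$ that is strictly decreasing along $R$ and satisfies $g_R(u)>g_R(v)$ for all vertices $u\notin R$. Every oriented edge is a track, and a track meets every face in a convex set.

Given an unfolding, we write $i\to_R j$ if $v\in E_i$, $w\in E_j$, and there is a chain $i=i_0\sim i_1\sim\dots\sim i_s=j$ with $E_{i_{t-1}}\cap E_{i_t}\cap R\ne\emptyset$ for $t=1,\dots,s$.

**Lemma 2.3.** *If $F$ has an unfolding, then $F$ is connected, and the faces $E_i$ have lifts $\tilde E_i$ to the universal cover $\tilde F$ with the following properties.*

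*(a) If $i\sim j$, then $\tilde E_i$ and $\tilde E_j$ agree over $E_i\cap E_j$.*

*(b) If $i\to_R j$, then the lift of $R$ that starts in $\tilde E_i$ ends in $\tilde E_j$.*

*Proof.* Connectedness follows from the tree. Two lifts of a connected set coincide if they agree at one point. We can thus choose the $\tilde E_i$ along the tree so that (a) holds for tree edges. The relation $\tilde E_i\cap\tilde E_j\neq\emptyset$ satisfies (3), which proves (a).

For (b), suppose that the lifted track meets $\tilde E_{i_{t-1}}$. The two lifts then agree over the convex set $E_{i_{t-1}}\cap R$. By (a), the lifted track also meets $\tilde E_{i_t}$. Inductively, it agrees with $\tilde E_j$ over $E_j\cap R$, which contains $w$. ∎

The next lemma is where the absence of coupling constraints is used. The sweep in its proof resembles collapsing arguments for nerves of convex sets; see Wegner (1975) and Chen et al. (2019).

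**Lemma 2.4.** *For a model with $m$ lower-level inequalities, $G$ is a union of nonempty polyhedra $G_1,\dots,G_N$ with $N\le 2^m$, and there is an unfolding with $\Phi(G_i)\subseteq E_i$ such that $G_i\cap G_j\neq\emptyset$ implies $i\sim j$.*

*Proof.* In this proof, we use the notation of (1) and (2) for the model. For every support of a vector $\mu\ge0$ with $D^\top\mu=f$, consider the points $(x,y)$ with $x\in X$ and $Cx+Dy\ge b$ that satisfy the inequalities in this support with equality. Let $G_1,\dots,G_N$ be the nonempty polyhedra obtained in this way. Their union is $G$.

Let $X_i$ be the projection of $G_i$ to the $x$-space. The lower-level dual is feasible, so $\bar X=\bigcup_iX_i$ is the set of all $x\in X$ for which the lower level is feasible. This set is convex. If $x\in X_i$, the corresponding $\mu$ is dual optimal at $x$, so every $(x,y)\in G$ lies in $G_i$. Thus a family of the $X_i$ has a common point if and only if the corresponding $G_i$ do.

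Let $E_i$ be the smallest face of $P$ that contains $\Phi(G_i)$. A face of $F$ containing a relative interior point of $\Phi(G_i)$ contains all of $\Phi(G_i)$. Hence $E_i\subseteq F$, and these faces cover $F$.

Fix $x^0\in\bar X$ and let $d_i$ be the Euclidean distance from $x^0$ to $X_i$. Number the sets so that $0=d_1\le\dots\le d_N$. We define the tree by giving each $i>1$ a parent. If $d_i=0$, the parent is $1$. Otherwise, let $x^i$ be the point of $X_i$ nearest to $x^0$. The segment $[x^0,x^i)$ is covered by finitely many closed sets $X_j$. One of them contains $x^i$ and has $d_j<d_i$, and we take this $j$ as the parent.

We show that $X_i\cap X_j\ne\emptyset$ implies $i\sim j$ by induction on the distance $d$ from $x^0$ to $X_i\cap X_j$. Let $x$ attain this distance and put $J=\{k: x\in X_k\}$. On $J$, the relation $\sim$ is an equivalence relation. If $d=0$, all elements of $J$ are linked to $1\in J$.

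Let $d>0$ and $J_0=\{k\in J:d_k<d\}$. Take an open ball around $x$ that misses all $X_k$ with $k\notin J$. Let $O$ be the set of points of $\bar X$ in this ball whose distance from $x^0$ is less than $d$. The set $O$ is nonempty and convex. It is covered by the closed sets $X_k$ with $k\in J_0$, and each of them meets $O$ by convexity. Any two of them are therefore joined by a chain in which consecutive sets meet in $O$. By induction, all elements of $J_0$ are linked.

If $k\in J\setminus J_0$, then $x^k=x$, so the parent of $k$ lies in $J_0$. Hence all elements of $J$ are linked. ∎

**Lemma 2.5.** *In the setting of Lemma 2.4, let $R$ be a track from $v$ to $w$. Suppose that the model is locally faithful for $g_R$ or globally faithful for $h_R$. If $v\in\Phi(G_i)$, then there is an index $j$ with $w\in\Phi(G_j)$ and $i\to_R j$.*

*Proof.* Let $z\in G_i$ with $\Phi(z)=v$. We claim that some connected set $Z\subseteq G$ contains $z$ and a point over $w$ and satisfies $g_R\circ\Phi\le g_R(v)$. In the global case, take $Z=G\cap\Phi^{-1}(R)$.

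In the local case, let $Z$ be a nonincreasing path from $z$ to a point over a local minimizer $p$. The function $g_R$ is constant on the smallest face containing $p$, with value at most $g_R(v)$. All vertices of this face thus lie in $R$, and so does $p$. Since $g_R$ decreases strictly along $R$, we get $p=w$.

The closed sets $G_k$ cover $Z$. Hence there is a chain of them, from $G_i$ to some $G_j$ with $w\in\Phi(G_j)$, in which consecutive sets meet in $Z$. Consecutive indices are linked by Lemma 2.4. Their faces share a point of value at most $g_R(v)$, so they share a vertex of value at most $g_R(v)$. This vertex lies in $R$. ∎

## 3. Construction of Models

We now go in the opposite direction and turn combinatorial data into models. The follower first computes a piecewise linear vector of capacities. He is then indifferent among all convex combinations of vertices that respect these capacities.

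A *max-program* is a sequence of assignments $y_j=\max\{p_j,q_j\}$, where $p_j$ and $q_j$ are rational affine functions of the input $x$ and of $y_1,\dots,y_{j-1}$. Its outputs are affine functions of $(x,y)$. Minima are obtained by changing signs. The following lemma is a simple case of the aggregation of lexicographic objectives; compare Sugishita and Carvalho (2025, Lemma 6).

**Lemma 3.1.** *Let the integer $\Lambda$ bound the absolute values of the coefficients of $y$ in a max-program, and let $\varepsilon=1/(2\Lambda+2)$. For every $x$, the vector $y^*$ computed by the program is the unique optimal solution of*

$$
\min_y\ \sum_j\varepsilon^jy_j\quad\text{s.t.}\quad y_j\ge p_j,\quad y_j\ge q_j\quad\text{for all }j. \tag{4}
$$

*Proof.* Let $y$ be feasible and $\delta=y-y^*$. Then $\delta_j\ge-\Lambda\sum_{i<j}|\delta_i|$, and hence $\delta_j\ge|\delta_j|-2\Lambda\sum_{i<j}|\delta_i|$. It follows that

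$$
\sum_j\varepsilon^j\delta_j\ \ge\ \Big(1-\frac{2\Lambda\varepsilon}{1-\varepsilon}\Big)\sum_j\varepsilon^j|\delta_j|\ =\ \frac{1}{2\Lambda+1}\sum_j\varepsilon^j|\delta_j| .\qquad ∎
$$

Let $L$ be a simplicial complex whose nodes belong to a finite set $W$. We count $\emptyset$ as a simplex. Suppose that $b\in\sigma\subseteq W$ and that $\rho\cup\{b\}\in L$ for every $\rho\in L$ with $\rho\subseteq\sigma$. Adding $\sigma$ and all its subsets to $L$ is a *cone step* with apex $b$. We use two kinds of cone steps:

- attaching a simplex that has exactly one old node;
- adding a triangle $abc$ when $ab$ and $bc$ are edges and $ac$ is not.

**Lemma 3.2.** *Let $L$ arise from a single node by $r$ cone steps. There is a map $u\colon[0,1]^r\to[0,1]^W$, computed by a max-program with $O(r|W|)$ assignments and bounded integer coefficients, such that*

*(a) $\max_a u_a(x)=1$ and $\operatorname{supp}u(x)\in L$ for all $x$;*

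*(b) $U(\lambda)=\{x:u(x)\ge\lambda\}$ is nonempty and connected for all $\lambda\in[0,1]^W$ with $\operatorname{supp}\lambda\in L$.*

*Proof.* For $r=0$, let $u$ be the unit vector of the node. For a cone step $(\sigma,b)$, introduce a new variable $t\in[0,1]$, put $\theta=\min\{t,u_b\}$, and define

$$
u'_a=\begin{cases}\min\{1,3u_b\}, & a=b,\\ \max\{u_a,\,3\theta-2\}, & a\in\sigma\setminus\{b\},\\ \min\{u_a,\max\{0,\,2-3\theta\}\}, & a\notin\sigma.\end{cases}
$$

If $\theta\le1/3$, then $u'\ge u$, and otherwise $u'_b=1$. If $\theta\le2/3$, then $\operatorname{supp}u'\subseteq\operatorname{supp}u$, and otherwise $\operatorname{supp}u'\subseteq\sigma$. This proves (a).

For (b), let $\operatorname{supp}\lambda$ belong to the new complex, and let $U'=\{(x,t):u'\ge\lambda\}$.

Suppose first that $\operatorname{supp}\lambda\not\subseteq\sigma$, so that $\operatorname{supp}\lambda\in L$. Let $\lambda^0$ arise from $\lambda$ by dividing $\lambda_b$ by $3$. Then $U'$ is described by $x\in U(\lambda^0)$ and $3\theta\le2-\max_{a\notin\sigma}\lambda_a$. We can lower $t$ to $0$ within $U'$, and the slice $t=0$ is the nonempty connected set $U(\lambda^0)$.

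Suppose now that $\operatorname{supp}\lambda\subseteq\sigma$, and put $I=\operatorname{supp}\lambda\setminus\{b\}$. We can raise $t$ to $1$ within $U'$. The slice $t=1$ is described by $u_b\ge\lambda_b/3$ and

$$
u_a\ge\lambda_a\quad\text{or}\quad u_b\ge(2+\lambda_a)/3\qquad\text{for all }a\in I .
$$

It is therefore the union of the sets $U(\lambda^\rho)$ over $\rho\subseteq I$. Here, $\lambda^\rho$ agrees with $\lambda$ on $\rho$ and vanishes outside $\rho\cup\{b\}$, and $\lambda^\rho_b$ is the maximum of $\lambda_b/3$ and the numbers $(2+\lambda_a)/3$ for $a\in I\setminus\rho$.

If $\rho\notin L$, then $U(\lambda^\rho)$ is empty by (a). If $\rho\in L$, then $\rho\cup\{b\}\in L$. In this case, $U(\lambda^\rho)$ is connected and meets $U(\lambda^\emptyset)$ in the nonempty set $U(\max\{\lambda^\rho,\lambda^\emptyset\})$. The slice is thus nonempty and connected. ∎

We also need an elementary fact about a union of faces of a polytope:

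($*$) On each component of a sublevel set of a linear function, the minimum is attained at a vertex, and the vertices in the component are joined by edges within it.

For a single face, this follows from the simplex method and the connectedness of the graph of the optimal face. The general case follows because two faces that meet in the sublevel set share a vertex in it.

**Lemma 3.3.** *Let $L$ be as in Lemma 3.2 with node set $W$, and label each node $a$ by a vertex $\ell(a)$ of $F$. Suppose that the labels of every simplex lie in a common face of $F$, and that the vertex set of every maximal face is the label set of a simplex. Then $F$ has a model with $O((r+1)|W|)$ variables and constraints, and with encoding length polynomial in $r$, $|W|$, and that of (1), such that the following holds for every linear $g$.*

*Let $L_\alpha$ be the graph of $L$ induced by the nodes with $g(\ell(a))\le\alpha$. If, for all $\alpha$, the labeling maps every component of $L_\alpha$ onto the vertex set of a component of $F_\alpha$, then the model is locally faithful for $g$. If this gives a bijection between components, the model is also globally faithful for $g$.*

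*Proof.* The leader chooses $x\in[0,1]^r$. The follower solves (4) for the program computing $u$, with additional variables $\lambda\in\mathbb R^W$ and constraints $0\le\lambda\le u$ and $\sum_a\lambda_a=1$. The objective does not involve $\lambda$, and $y^*$ remains feasible by Lemma 3.2(a). Hence

$$
G=\Big\{(x,y^*(x),\lambda): x\in[0,1]^r,\ 0\le\lambda\le u(x),\ \textstyle\sum_a\lambda_a=1\Big\}.
$$

By Lemma 3.2, the projection to $\lambda$ maps the compact set $G$ onto the geometric realization $|L|$ and has connected fibers. The map $\Phi=\sum_a\lambda_a\ell(a)$ therefore satisfies $\Phi(G)=F$.

Under a continuous surjection of compact sets with connected fibers, preimages of connected sets are connected. By ($*$) for $|L|$, the components of $G_\alpha$ thus correspond bijectively to those of $L_\alpha$, with the same minimal values. By ($*$) for $F$ and the assumption, $\Phi$ maps terminal points to terminal points. Lemma 2.1 gives local faithfulness. Global faithfulness follows by taking $\alpha=\min_Fg$. ∎

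**Theorem 3.4.** *Let $F$ be connected and $g$ linear. There is a model that is locally and globally faithful for $g$ and whose size is polynomial in the encoding length of (1) and the number of faces of $F$. For a fixed number of variables, it has polynomial size.*

*Proof.* Sort the edges of $F$ by the larger value of $g$ at their ends and build a spanning tree by Kruskal's algorithm. For every $\alpha$, the tree and the graph of $F$ induce the same components on the vertices with $g\le\alpha$.

For each maximal face, attach a simplex at a vertex minimizing $g$ on that face, using new nodes for its other vertices. A new node in $L_\alpha$ is adjacent to its attachment node, which also lies in $L_\alpha$. By ($*$), the components of $L_\alpha$ and $F_\alpha$ correspond as required in Lemma 3.3. ∎

## 4. Models for All Objective Functions

An unfolding is *complete* if, for every $i$ and every oriented edge $e$ of $F$ that starts in $E_i$, there is an index $j$ with $i\to_e j$. It is *tight* if $E_i\cap E_j\neq\emptyset$ implies $i\sim j$. Let $\tau(F)$ be the least length of a complete unfolding, and let $\nu$ be the number of vertices of $F$.

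A *walk* in a simplicial complex is a sequence of nodes in which consecutive ones are equal or adjacent. A *move* replaces $a,b,c$ by $a,c$ if $\{a,b,c\}$ is a simplex, replaces $a,a$ by $a$, or reverses one of these operations. Two walks are homotopic with fixed ends if and only if they are related by moves (Spanier 1966, Section 3.6). We apply this to the barycentric subdivision $\operatorname{sd}F$, whose nodes are the faces of $F$ and whose simplices are the chains of faces.

**Lemma 4.1.** *If $F$ is connected and $\pi_1(F)$ is finite, then $F$ has a complete unfolding. If $F$ is simply connected, then it has a complete and tight one.*

*Proof.* Consider walks in $\operatorname{sd}F$ that start at a fixed node, and assign to each walk its last face. A set $T$ of such walks that is closed under taking prefixes is a tree, on which (3) defines a link relation. Write $\eta\approx\omega$ if $\eta\sim\omega$ and both walks end at the same face. This is an equivalence relation.

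Let $\eta$ end at $E$. The following statements hold whenever the walks involved belong to $T$.

- If $\eta\approx\omega$, then $\eta E'\approx\omega E'$. This follows from the chain $\eta E'\sim\eta\sim\omega\sim\omega E'$.
- If $E,E',E''$ form a chain of faces, then $\eta E'E''\approx\eta E''$. This follows from $\eta E'E''\sim\eta E'\sim\eta\sim\eta E''$.
- We have $\eta E\approx\eta$.

Thus two walks in $T$ that differ by one move are equivalent under $\approx$.

There are finitely many homotopy classes of walks. Choose a shortest representative of each. For every representative $\omega$ and every extension $\omega E'$, choose a sequence of moves from $\omega E'$ to its representative. Let $T$ consist of all prefixes of the walks in these sequences. Since $F$ is connected, $T$ is an unfolding.

By induction on the length and the first statement above, every $\eta\in T$ is equivalent to a representative $\omega$. For every face $E'$ comparable with the last face of $\eta$, we obtain $\eta\sim\omega E'$. In particular, for a vertex $v$ of this last face and an edge $e$ starting at $v$, the walk $\eta$ is linked to a walk ending at $v$, which is linked to one ending at $e$. Hence $T$ is complete.

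If $F$ is simply connected, only one representative ends at $v$. All walks whose last face contains $v$ are linked to it, so $T$ is tight. ∎

**Theorem 4.2.** *Let $F$ be the nonempty and bounded feasible set of (1).*

*(a) A model that is locally faithful for all linear objectives exists if and only if $F$ is connected and $\pi_1(F)$ is finite. The least number $m^*$ of lower-level inequalities in such a model satisfies*

$$
\log_2|\pi_1(F)|\ \le\ \log_2\tau(F)\ \le\ m^*\ \le\ O\big(\nu^3\tau(F)^3\big).
$$

*(b) A model that is globally faithful for all linear objectives exists if and only if $F$ is simply connected. It can then be chosen to be locally faithful for all linear objectives as well.*

The proof translates faithful models into complete unfoldings and back. Complete unfoldings are then compared with the universal cover.

*Proof. From models to complete unfoldings.* Let the model be locally faithful for all objectives, and take the unfolding from Lemma 2.4. For a vertex $v$ of $E_i$, call $(i,v)$ *attained* if $i\sim j$ for some $j$ with $v\in\Phi(G_j)$.

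Let $(i,v)$ be attained and let $e$ be an edge from $v$ to $w$. Lemma 2.5 gives $j\to_e k$ with $w\in\Phi(G_k)$, and hence $i\to_e k$. If $e\subseteq E_i$, then (3) shows successively that $i$ is linked to every member of this chain. In that case, $(i,w)$ is attained.

Being attained thus spreads over all vertices of $E_i$. By (3), it also passes along tree edges through a common vertex. Some pair is attained because $\Phi(G)=F$. So all pairs are attained, the unfolding is complete, and $\tau(F)\le2^m$.

*From complete unfoldings to the fundamental group.* By Lemma 2.3(b), the set of vertices of the lifts $\tilde E_i$ is closed under adjacency in the connected graph of $\tilde F$. It therefore contains all vertices of $\tilde F$. At most $N$ of them lie over a given vertex of $F$, so $|\pi_1(F)|\le N$.

*From complete unfoldings to models.* Let $W$ consist of all pairs $(i,v)$ with $v$ a vertex of $E_i$, and put $\ell(i,v)=v$. Let $\sigma_i$ be the set of nodes with first entry $i$.

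Root the tree at $1$ and start with the simplex $\sigma_1$. For each further index $i$ with parent $j$, choose a vertex $v\in E_i\cap E_j$, attach the edge from $(j,v)$ to $(i,v)$, and then attach $\sigma_i$. Afterward, add a triangle $abc$ as long as there are distinct nodes with labels in a common face such that $ab$ and $bc$ are edges and $ac$ is not. This takes $O(|W|^2)$ cone steps, and $|W|\le\nu N$.

In the resulting complex $L$, a walk whose labels lie in one face has equal or adjacent ends. Consider the relation that holds between $i$ and $j$ if $(i,v)$ and $(j,v)$ are equal or adjacent for some common vertex $v$. The same is then true for every common vertex $w$, as the walk $(i,w),(i,v),(j,v),(j,w)$ shows. This relation contains the tree edges and satisfies (3), so it contains $\sim$.

For an edge $e$ from $v$ to $w$, a chain witnessing $i\to_e j$ therefore yields a walk from $(i,v)$ to $(j,w)$ with labels in $\{v,w\}$. By completeness, every node labeled $v$ has a neighbor labeled $w$. Hence edge paths in $F_\alpha$ lift to $L_\alpha$ from any starting node. By ($*$) and Lemma 3.3, we obtain a model with $O(|W|^3)$ variables and constraints that is locally faithful for all objectives. Together with Lemma 4.1, this proves (a).

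If the unfolding is tight, any two nodes with the same label are adjacent. The correspondence between components is then bijective, which proves sufficiency in (b).

*Necessity in (b).* By Lemmas 2.3(a) and 2.4, the map $\Phi$ has a continuous lift $\tilde\Phi\colon G\to\tilde F$. Every vertex and every edge of $F$ is the optimal set of a linear objective, so its preimage in $G$ is connected. Thus $\tilde\Phi$ selects exactly one lift of it. The selected edges contain the selected lifts of their ends, so the selected vertices are closed under adjacency. Hence $\tilde F$ has only one sheet. ∎

**Theorem 4.3.** *Let (1) have at most four variables in total. Then the conditions in Theorem 4.2(a) and (b) are equivalent and can be tested in polynomial time. If they hold, there is a model of polynomial size that is locally and globally faithful for all linear objectives.*

*Proof.* In fixed dimension, we can enumerate the faces of the polyhedron defined by all constraints and test a relative interior point of each for membership in $F$. We can therefore check in polynomial time whether $F$ is connected and has first Betti number $b_1(F)=0$. Both conditions in Theorem 4.2 imply this, so assume that it holds.

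If $F=P$, the single face $P$ is a complete and tight unfolding. Otherwise, we show that every closed walk in $\operatorname{sd}F$ can be contracted by a number of moves that is polynomial in its length and the input size. Then $F$ is simply connected, the tree in Lemma 4.1 can be chosen of polynomial size, and the construction in Theorem 4.2 finishes the proof.

After replacing $P$ by an iterated pyramid if necessary, $F$ is a union of proper faces of a four-dimensional polytope with $0$ in its interior. Let $\mathcal K$ be the second barycentric subdivision of its boundary. This is a 3-sphere with a polynomial number $\kappa$ of simplices.

*Contracting in $\mathcal K$.* Cone a closed walk of length $l$ to a generic point of $\mathbb R^4$. The resulting flat triangles avoid $0$. The cones over the simplices of $\mathcal K$ cut them into $O(l\kappa)$ convex polygons with boundedly many sides. Triangulate these polygons and send each vertex to a node of the smallest simplex whose cone contains it. This gives a simplicial map from a disk to $\mathcal K$ that extends the walk. Hence $O(l\kappa)$ moves contract it.

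*Contracting near $F$.* Let $M$ be the union of the simplices of $\mathcal K$ that meet $F$. It is a regular neighborhood of $F$, and hence a connected 3-manifold with $b_1(M)=0$. Alexander duality and the Mayer–Vietoris sequence give $b_1(\partial M)=2b_1(M)=0$, so $\partial M$ consists of 2-spheres. Each of them separates the 3-sphere. Since $M$ is connected, each component of the closure of its complement meets $M$ in exactly one of these spheres.

Replace every node of such a component that is not in $M$ by a node of that sphere. Replace every edge of the component that is not in $M$ by a shortest path in the sphere between the images of its ends. The boundary of a triangle outside $M$ becomes a closed walk of length at most $3\kappa$ in a 2-sphere. Such a walk splits into simple cycles and backtracks, and each simple cycle bounds a disk with at most $\kappa$ triangles. Thus every move in $\mathcal K$ is replaced by polynomially many moves in $M$.

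*Returning to $F$.* Every node of $M$ is a chain of faces of the polytope whose smallest member is a face of $F$. Sending the chain to this member is a simplicial map $M\to\operatorname{sd}F$. It takes the subdivision of a walk in $\operatorname{sd}F$ back to that walk, up to repetitions. This transfers the contraction to $\operatorname{sd}F$. ∎

## 5. Two Objective Functions

Our main result rests on a ratchet. One objective pushes along the first half of a loop, and another pushes along the second half. A faithful model has to follow both pushes indefinitely, although it has only finitely many pieces. It therefore contains a certificate that the loop has finite order in $\pi_1(F)$.

Let $Q\subset\mathbb R^3$ be the skew quadrilateral with consecutive vertices

$$
v_0=(1,0,0),\quad v_1=(0,1,1),\quad v_2=(-1,0,0),\quad v_3=(0,-1,1).
$$

**Lemma 5.1.** *Let $n\ge4$ and let $K\subseteq\{x\in\mathbb R^n:x_n\ge0\}$ be a finite union of rational polytopes with $K\cap\{x_n=0\}=Q\times\{0\}$. One can compute an instance of (1) with $n$ upper-level variables and one lower-level variable such that $F$ is the graph of a PL function on $K$. The arcs $R_1,R_2\subseteq F$ over $v_0v_1v_2$ and $v_2v_3v_0$ are tracks, and their objectives can be computed.*

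*Proof.* The representation is of the reverse-convex type used by Basu et al. (2021). Write the $j$th polytope as $\{c_j=0\}$, where $c_j$ is the maximum of $0$ and finitely many rational affine functions. Put

$$
\psi=\sum_jc_j,\qquad \varphi=\max_j\sum_{i\ne j}c_i .
$$

Both are maxima of finitely many rational affine functions, and $\psi-\varphi=\min_jc_j$. Let the follower minimize $y$ subject to $y\ge\varphi(x)$, and impose the coupling constraints $y\ge\psi(x)$. Then $F$ is the graph of $\varphi$ on $K$.

The tetrahedron $\operatorname{conv}Q\times\{0\}$ is a face of $\operatorname{conv}K$, and hence so are its facets $v_0v_1v_2$ and $v_2v_3v_0$. They meet $K$ exactly in the two arcs. Along these arcs, $x_1$ and $-x_1$, respectively, are strictly decreasing. ∎

**Theorem 5.2.** *For every computable function $\beta\colon\mathbb N\to\mathbb N$, there are an instance of (1) and rational linear objectives $g_1,g_2,h_1,h_2$, of total encoding length $s$, with the following properties.*

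*(a) The instance has four upper-level variables, one lower-level variable, and a nonempty bounded feasible set.*

*(b) It has a model that is locally and globally faithful for all linear objectives.*

*(c) Every model that is locally faithful for $g_1$ and $g_2$, or globally faithful for $h_1$ and $h_2$, has more than $\beta(s)$ lower-level inequalities.*

*With thirteen upper-level variables instead of four, the model in (b) can be required to be one-to-one.*

We use the Adian–Rabin construction in the following form. There is a computable sequence of finite presentations of groups $\Gamma_k$, each with a distinguished generator $t$, such that either $\Gamma_k$ is trivial or $t$ has infinite order, and it is undecidable which case holds. This follows from Miller (1992, Lemma 3.6), applied to the product of $\mathbb Z=\langle t\rangle$ with a finitely presented group whose word problem is unsolvable.

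The last sentence of the theorem needs three further results, which we combine as in Novikov's proof.

- From a finite presentation of a perfect group, one can compute a finite presentation of its universal central extension on the same generators (Bridson 2011). This extension has $H_1=H_2=0$, and it is trivial if the group is.
- Every finitely presented group with $H_1=H_2=0$ is the fundamental group of a smooth, and hence PL, homology 6-sphere (Kervaire 1969, Theorem 1).
- A simply connected PL homology 6-sphere is a PL sphere, and deleting the interior of a 6-simplex from it leaves a PL ball (Rourke and Sanderson 1972).

*Proof of Theorem 5.2. Step 1: Instances with four upper-level variables.* We use a classical way of realizing groups in $\mathbb R^4$; compare Dranišnikov and Repovš (1993).

Take a rational polygonal disk in the plane with one hole for each generator of $\Gamma_k$. Choose it so that it contains the curve $|x_1|+|x_2|=1$ and so that this curve surrounds exactly the hole of $t$. Its product $H\subset\mathbb R^3$ with $[0,1]$ contains $Q$. The group $\pi_1(H)$ is free on the generators, and $Q$ represents $t$.

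Represent each relator by a closed planar polygon in general position. Lift these polygons to simple closed polygons $\gamma_j\subset H$ in disjoint open horizontal slabs. Every knot diagram can be unknotted by changing crossings, so we can make each $\gamma_j$ unknotted. It then bounds a rational PL disk $\Delta_j$ in its slab of $\mathbb R^3$. Suitable lifts and disks can be found by exhaustive search. Put

$$
K=(Q\times[0,1])\ \cup\ (H\times\{1\})\ \cup\ \bigcup_j\big((\gamma_j\times[1,2])\cup(\Delta_j\times\{2\})\big).
$$

This set deformation retracts to $H$ with one disk attached along each relator. Hence $\pi_1(K)=\Gamma_k$, and $Q\times\{0\}$ represents $t$.

Lemma 5.1 gives a feasible set $F_k$ with tracks $R_1,R_2$. Set $g_i=g_{R_i}$ and $h_i=h_{R_i}$, and let $s_k$ be the total encoding length. If $\Gamma_k$ is trivial, then (b) holds by Theorem 4.2.

*Step 2: Certificates.* Call an unfolding of $F_k$ *periodic* if there is a sequence

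$$
i_0\to_{R_1}i_1\to_{R_2}i_2\to_{R_1}\cdots\to_{R_2}i_{2q}=i_0
$$

with $q\ge1$. By Lemma 2.3(b), the $q$th power of the loop $R_1R_2$ then lifts to a closed path in $\tilde F_k$. So $t$ has finite order and $\Gamma_k$ is trivial.

Consider a model with $m$ lower-level inequalities that is faithful in one of the two senses in (c). Start with a piece $G_{i_0}$ whose image contains the first point of $R_1$, and apply Lemma 2.5 alternately to $R_1$ and $R_2$. Some index with even position must repeat. The unfolding from Lemma 2.4 is therefore periodic, and its length is at most $2^m$.

*Step 3: The lower bound.* Suppose that (c) fails for every $k$ for which $\Gamma_k$ is trivial. By Step 2, $\Gamma_k$ is then trivial if and only if $F_k$ has a periodic unfolding of length at most $2^{\beta(s_k)}$. There are finitely many unfoldings of this length. For each of them, the relations $\sim$, $\to_{R_1}$, and $\to_{R_2}$ can be computed, and so periodicity can be checked. This decides the triviality of $\Gamma_k$, a contradiction.

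*Step 4: Instances with thirteen upper-level variables.* Being perfect is decidable and holds for the trivial group, so we may restrict the sequence to perfect groups. Passing to universal central extensions preserves both alternatives for $\Gamma_k$ and $t$. We may thus assume that $H_1(\Gamma_k)=H_2(\Gamma_k)=0$.

There is then a triangulated PL homology 6-sphere with fundamental group $\Gamma_k$. By general position and subdivision, $t$ is represented by a simple cycle $Z$ of length at least four that is an induced subcomplex. Such a pair can be found by exhaustive search. Indeed, homology is computable, and there are finite certificates both for being a PL manifold and for an isomorphism of finitely presented groups that takes the class of $Z$ to $t$. Delete the interior of one 6-simplex and call the result $M$. Then $\pi_1(M)=\Gamma_k$, and $M$ is a PL ball if $\Gamma_k$ is trivial.

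Map $Z$ homeomorphically onto $Q\times\{0\}\subset\mathbb R^{13}$, affinely on its edges and with rational images of its nodes. Place the other nodes one by one at rational points with $x_{13}>0$, each outside the affine hull of any thirteen or fewer earlier points. An affine dependence among at most fourteen placed points then involves only nodes of $Z$. Two simplices have at most fourteen nodes together, and each meets $Z$ in at most an edge. The simplexwise affine extension is therefore injective.

Its image $K$ satisfies the assumptions of Lemma 5.1. Steps 2 and 3 apply to the resulting sets $F_k$ without change.

*Step 5: One-to-one models.* Let $F_k$ be a PL ball. There is a homeomorphism $\chi\colon[0,1]^6\to F_k$ that is a simplicial isomorphism between triangulations in which all faces of the cube and of $F_k$ are subcomplexes.

Move every node slightly to a rational point of the smallest face containing it; compare Beynon (1977). On each face, the induced map differs from the identity by a map with Lipschitz constant less than $1$, so it is injective. It maps all subfaces into themselves, so it is surjective. We thus obtain triangulations again and may assume that $\chi$ is rational.

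Every coordinate of $\chi$ is a maximum of minima of its affine pieces (Ovchinnikov 2002). Hence a max-program computes $\chi$. By Lemma 3.1, the graph of this program over the cube is the feasible set of a problem without coupling constraints. The output map sends it bijectively onto $F_k$. ∎

**Corollary 5.3.** *For instances of (1) with four upper-level variables, one lower-level variable, and a nonempty bounded feasible set, it is undecidable whether a locally faithful model exists for two given linear objectives. The same holds for global faithfulness, and for all linear objectives in place of two.*

*With thirteen upper-level variables, it is also undecidable whether there is a one-to-one model, and whether there is a model that maps local minimizers to local minimizers for two given linear objectives.*

*Proof.* For the instances $F_k$ above, each of these models exists if $\Gamma_k$ is trivial. By Lemma 2.1 and Step 2, none exists otherwise. ∎

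**Remark 5.4.** (a) One coupling constraint suffices in Theorem 5.2 and Corollary 5.3 if a second lower-level variable is allowed. Lemma 2.1 of Henke et al. (2025a) gives an instance with a single coupling constraint and feasible set $F\times\{0\}$.

(b) The requirement $\Phi(G)=F$ is used in all our lower bounds. They do not apply to penalty reformulations, which admit points that violate the coupling constraints.

## 6. Discussion

Whether coupling constraints add modeling power depends on what a reformulation has to retain. If it only has to deliver the optimal solutions of a bounded problem, a penalty term suffices. If it has to describe the feasible set and be faithful for two objectives, then one coupling constraint can save more lower-level constraints than any computable function allows. This happens for problems with so few variables that they can be solved to global optimality in polynomial time.

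The results also limit how theory can be transferred between the two problem classes. No algorithm recognizes the problems that have a one-to-one reformulation without coupling constraints. Moreover, a single noncontractible loop of infinite order in the feasible set rules out every model that preserves local minimizers for all linear objectives.

Three questions remain open. We do not know the least number of variables for which the existence of a one-to-one model is undecidable. For at most four variables, Theorem 4.3 treats all objectives at once, but it does not decide existence for a given finite list of objectives. Finally, our constructions require a bounded feasible set, and the unbounded case needs a separate treatment.

## References

Basu, A., C. T. Ryan, and S. Sankaranarayanan (2021). "Mixed-integer bilevel representability." *Mathematical Programming* 185, 163–197.

Benson, H. P. (1989). "On the structure and properties of a linear multilevel programming problem." *Journal of Optimization Theory and Applications* 60, 353–373.

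Beynon, W. M. (1977). "On rational subdivisions of polyhedra with rational vertices." *Canadian Journal of Mathematics* 29, 238–242.

Bridson, M. R. (2011). "Decision problems and profinite completions of groups." *Journal of Algebra* 326, 59–73.

Buchheim, C. (2023). "Bilevel linear optimization belongs to NP and admits polynomial-size KKT-based reformulations." *Operations Research Letters* 51, 618–622.

Chen, A., F. Frick, and A. Shiu (2019). "Neural codes, decidability, and a new local obstruction to convexity." *SIAM Journal on Applied Algebra and Geometry* 3, 44–66.

Dempe, S. and J. Dutta (2012). "Is bilevel programming a special case of a mathematical program with complementarity constraints?" *Mathematical Programming* 131, 37–48.

Dranišnikov, A. N. and D. Repovš (1993). "Embedding up to homotopy type in Euclidean space." *Bulletin of the Australian Mathematical Society* 47, 145–148.

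Henke, D., H. Lefebvre, M. Schmidt, and J. Thürauf (2025a). "On coupling constraints in linear bilevel optimization." *Optimization Letters* 19, 689–697. arXiv:2402.12191.

Henke, D., H. Lefebvre, M. Schmidt, and J. Thürauf (2025b). "On coupling constraints in pessimistic linear bilevel optimization." arXiv:2503.01563.

Kervaire, M. A. (1969). "Smooth homology spheres and their fundamental groups." *Transactions of the AMS* 144, 67–72.

Lefebvre, H. and M. Schmidt (2024). "Exact augmented Lagrangian duality for nonconvex mixed-integer nonlinear optimization." Optimization Online.

Levin, E., J. Kileel, and N. Boumal (2025). "The effect of smooth parametrizations on nonconvex optimization landscapes." *Mathematical Programming* 209. arXiv:2207.03512.

Miller, C. F., III (1992). "Decision problems for groups: survey and reflections." In: *Algorithms and Classification in Combinatorial Group Theory*. Springer, 1–59.

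Nabutovsky, A. (1996). "Geometry of the space of triangulations of a compact manifold." *Communications in Mathematical Physics* 181, 303–330.

Ovchinnikov, S. (2002). "Max-min representation of piecewise linear functions." *Beiträge zur Algebra und Geometrie* 43, 297–302.

Rourke, C. P. and B. J. Sanderson (1972). *Introduction to Piecewise-Linear Topology*. Springer.

Smale, S. (1957). "A note on open maps." *Proceedings of the AMS* 8, 391–393.

Spanier, E. H. (1966). *Algebraic Topology*. McGraw-Hill.

Sugishita, N. and M. Carvalho (2025). "Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable." arXiv:2510.21126.

Sugishita, N. and M. Carvalho (2026). "Price of coupling in multilevel linear programming." arXiv:2605.25100.

Todd, J. A. and H. S. M. Coxeter (1936). "A practical method for enumerating cosets of a finite abstract group." *Proceedings of the Edinburgh Mathematical Society* 5, 26–34.

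Volodin, I. A., V. E. Kuznetsov, and A. T. Fomenko (1974). "The problem of discriminating algorithmically the standard three-dimensional sphere." *Russian Mathematical Surveys* 29(5), 71–172.

Walsh, J. J. (1975). "Monotone and open mappings on manifolds. I." *Transactions of the AMS* 209, 419–432.

Walsh, J. J. (1976). "Monotone and open mappings onto ANR's." *Proceedings of the AMS* 60, 286–288.

Wegner, G. (1975). "d-collapsing and nerves of families of convex sets." *Archiv der Mathematik* 26, 317–321.
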